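# Subspace-Confined Equivariant Quantum Graph Networks Detect Triangles No Faster than Grover Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum graph neural networks are often designed around two rules: respect node permutations, and confine the state to a small subspace. Such networks can pass the first level of the Weisfeiler–Leman hierarchy, but existing guarantees do not say at what depth, or after how many shots, a separation becomes measurable. Here we determine this cost for the most basic separation, the presence of a triangle in an unweighted graph on $N$ nodes. We consider networks that alternate subgraph loaders with arbitrary equivariant unitaries in a space of dimension $2^{N^{o(1)}}$. At depth $L\le N^{3/2}$, their optimal number of shots is $\min\{N^2,N^3/L^2\}$, up to a factor $N^{o(1)}$. The lower bound holds for all parameters and measurements, and extends to every non-bipartite motif. Grover search is therefore optimal for triangles in this class up to a factor $N^{o(1)}$, and the class is polynomially slower than known quantum walks. Without any symmetry, we show that $S$ qubits of memory force $(N/S)^{7/6}N^{-o(1)}$ queries, which for small $S$ exceeds the known bound $N^{13/12}$. Finally, we prove that shallow networks can be pre-trained on random subgraphs whose size does not depend on $N$.

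---

Message-passing graph neural networks are limited by the first level of the Weisfeiler–Leman (WL) hierarchy [1]. Raj et al. [2] recently proposed a quantum graph neural network (QGNN) that passes this limit. It places $j$ particles on the nodes, loads the subgraph they induce into an embedding register, and moves them by a walk on the Johnson graph. Its expressivity theorem, however, uses a classical encoder that reads exact amplitudes. Its readout bound holds at a given accuracy and leaves open what accuracy a task needs, and its pre-training strategy is heuristic. Confined circuits can be simulated classically with polynomial overhead [3], so their value depends on the exponents in these costs.

The natural test case is the triangle. A hexagon and two triangles are the standard pair that 1-WL confuses, and they are the first constructive separation in [2]. Triangle detection is also a benchmark for quantum algorithms. Grover search uses $O(N^{3/2})$ adjacency queries and $O(\log N)$ qubits [4]. Quantum walks with polynomially many qubits use $\tilde O(N^{13/10})$ [5] and $\tilde O(N^{5/4})$ queries [6], with a recent further improvement [7]. The best lower bound we know of is $\Omega(N^{13/12})$, due to Cornelissen, Gilani and Zhou [8].

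Larger lower bounds are known for harder problems: $\tilde\Omega(N^{9/7})$ for a weighted variant [9], and $N^{3/2-o(1)}$ for listing linearly many triangles [10]. Memory lower bounds have recently been proved for collision finding, under label symmetry [11] and in general [12]. Pebble games bound the entanglement of symmetric circuits [13]. None of these results decides whether a confined network can detect a triangle polynomially faster than Grover search.

In this work, we prove that an equivariant one cannot, and we determine the whole trade-off between depth and shots. An equivariant unitary moves a particle onto or off a specified node with amplitude only $O(\sqrt{j/N})$. We show that, with small memory, about $\sqrt N$ layers therefore make little more progress than one ordinary query. The same method gives a weaker bound for algorithms with no symmetry. We also answer the call in [2] for a theory of pre-training, in the case of Johnson-type mixing.

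Section I defines the model and states the guarantees, Sec. II discusses their scope, and Sec. III relates them to [2] and to earlier techniques. All proofs are in the Supplementary Notes.

## I. Results

We first define the networks and the graphs on which we test them. We then give the cost of a triangle, with and without symmetry, and the guarantee for pre-training.

### A. Equivariant network framework

**Definition 1 (Equivariant network).** A network with $j$ particles acts on $\mathcal H=(\mathbb C^N)^{\otimes j}\otimes\mathcal E$. The *node register* has a basis of tuples $\mathbf v$ of nodes. Permutations relabel the entries of $\mathbf v$ and act trivially on the *embedding register* $\mathcal E$. At depth $L$ the network prepares
$$\Psi(G)=M_LV_L(G)\cdots M_1V_1(G)\,\Psi_0 ,$$
where the unit vector $\Psi_0$ does not depend on the graph $G$, and:

- each *loader* is $V_t(G)=\sum_{\mathbf v}|\mathbf v\rangle\langle\mathbf v|\otimes V_{t,\mathbf v}(G)$, where the unitary $V_{t,\mathbf v}(G)$ depends on $G$ only through the edges among the entries of $\mathbf v$;
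- each *mixer* $M_t$ is a unitary that does not depend on $G$ and commutes with all node permutations.

The *memory* of the network is $S=\lceil\log_2\dim\mathcal H\rceil$.

All gates may depend on $N$, and loaders may use node identifiers. With fixed $j$ and an embedding of polynomial dimension, $S=O(\log N)$. The Johnson-mixing circuits of [2], without their classical encoders, are a special case (Methods M1). Our bounds also allow fresh embedding qubits to be added and discarded in each layer without being counted in $S$.

**Definition 2 (Detection).** A network *detects* a graph $F$ with $R$ shots if some joint measurement of $\Psi(G)^{\otimes R}$ decides, with error at most $1/3$ for every $N$-node graph $G$, whether $G$ has a subgraph isomorphic to $F$.

### B. Hexagons and triangles

Let $m=\lfloor N/2\rfloor$. By the construction of Ruzsa and Szemerédi [14], there is a graph $H$ on $[m]$ in which every edge lies in exactly one triangle, and whose set $\mathcal T$ of triangles satisfies
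$$|\mathcal T|\ge m^2e^{-O(\sqrt{\ln m})}.\tag{1}$$
For $x\in\{0,1\}^{E(H)}$, let $G_x$ have nodes $[m]\times\mathbb Z_2$, with $(a,s)$ joined to $(b,s+x_{ab})$ for each edge $ab$ of $H$. We add an isolated node if $N$ is odd. We call $\{a\}\times\mathbb Z_2$ the *fibre* of $a$.

Write $x_\tau$ for the three bits on a triangle $\tau\in\mathcal T$. This triangle lifts to a hexagon if $x_\tau$ has odd parity, and to two triangles otherwise. Every triangle of $G_x$ arises in this way.

Let $\Omega$ be the set of $x$ for which every $x_\tau$ is odd, and let $x^\tau$ be $x$ with one fixed edge of $\tau$ flipped. For $x\in\Omega$, the graph $G_x$ is triangle-free and $G_{x^\tau}$ has two triangles. Both are double covers of $H$, so 1-WL does not separate them. Set-based 3-WL separates them with its initial colouring.

### C. Theoretical guarantees

#### 1. The cost of expressivity

**Theorem 1 (Depth and shots for a triangle).** *There is an absolute constant $c$ such that the following hold for all large $N$.*

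*(i) Every equivariant network that detects triangles with $R$ shots satisfies*
$$\sqrt R\,\Big(L+\sqrt{N/j}\Big)\ \ge\ \frac{(N/j)^{3/2}}{S}\,e^{-c\sqrt{\ln N}}.\tag{2}$$

*(ii) For $1\le L\le N^{3/2}$, some network with $j\le3$, $S=O(\log N)$ and depth at most $L$ detects triangles with $O(\min\{N^2\log N,\ N^3/L^2\})$ shots.*

Since $j\le S$, the two parts match up to $N^{o(1)}$ when $S=N^{o(1)}$. Up to depth $\sqrt N$, a network needs about as many shots as it would take to read the whole graph. A constant number of shots requires depth $N^{3/2-o(1)}$. At every depth, the total number of loader calls is $LR\ge N^{3/2-o(1)}$, which is polynomially more than the query cost of [5–7].

The proof cuts the circuit into blocks of about $\sqrt{N/j}$ layers. Within a block, creating a triangle has little more effect than resampling a hexagon. Starting from a fixed state, a block depends on very few hexagons. The actual starting state is correlated with the graph, and we use the memory bound to remove this correlation. Supplementary Notes 1–3 give the details, and Supplementary Note 4 proves the following extension.

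**Corollary 1 (Non-bipartite motifs).** *For every fixed non-bipartite graph $F$, inequality (2) holds for networks that detect $F$. Here $c$ depends on $F$, and $N$ is any large multiple of a constant that depends on $F$.*

**Dropping the symmetry.** Confinement has a cost of its own. In the next theorem, a query adds an adjacency bit, addressed in superposition, to a target qubit.

**Theorem 2 (Memory and queries without symmetry).** *Consider a quantum algorithm with $S$ qubits of memory, classical memory included, that applies arbitrary graph-independent channels between queries. If it detects triangles with error at most $1/3$, its number of queries satisfies*
$$T\ge (N/S)^{7/6}\,e^{-O(\sqrt{\ln N})}.$$

This exceeds the bound of [8] whenever $S\le N^{1/14-\varepsilon}$. We prove it in Supplementary Note 5.

#### 2. Scalability

**Transfer across sizes.** We now use the node register of [2], whose basis consists of $j$-subsets. Let $E_0,\dots,E_j$ project onto the eigenspaces of the Johnson graph, in decreasing order of eigenvalue. For $N\ge 2j$, the mixers are exactly the unitaries $\sum_iE_i\otimes W_i$, so the list $(W_i)$ defines a mixer at every size.

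A *subset network* starts in the uniform node state and a fixed embedding state, and outputs $f(G)=\langle\Psi(G),O(G)\Psi(G)\rangle$ with $\|O(G)\|\le1$. Its loaders and its observable $O$ are controlled on the subset. They depend only on the isomorphism type of the induced subgraph, including any node and edge features.

**Theorem 3 (Pre-training).** *Let $f$ be a subset network of depth $L\ge 1$, let $G$ be any graph, and let $Z$ be a uniformly random set of $n\ge4j$ of its nodes. Then*
$$\big(\mathbb E_Z|f(G[Z])-f(G)|^2\big)^{1/2}\le 9jL/\sqrt n .$$
*Twice this bound holds for the derivative in any parameter that enters one loader or mixer with derivative of norm at most $1$. Already for $j=1$, small constant error can require $n=\Omega(L^2)$.*

Give each sample the label of the graph it came from. For a $1$-Lipschitz loss, parameters that minimise the expected loss on samples are then within $18jL/\sqrt n$ of optimal on the full graphs. Likewise, a gradient of root-mean-square size $\gamma$ on samples with $n\ge(36jL/\gamma)^2$ has size at least $\gamma/2$ on the full graphs, however large they are.

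Transfer theorems of this kind are known for classical networks [15]. For general quantum algorithms, related sampling arguments give a sample size cubic in the number of queries [16]. We prove Theorem 3 in Supplementary Note 6.

## II. Discussion

The results identify two depth scales for confined networks with a fixed number of particles. Well below depth $\sqrt N$, a subset network is determined by a small random sample. It can be pre-trained, and for the same reason its expectation values barely register structure that a sample misses. Detecting a single triangle with few shots requires depth $N^{3/2-o(1)}$. Worst-case detection beyond 1-WL, cheap readout and small depth therefore cannot all be obtained from one network in this class.

The scope has several limits. Theorem 1 does not allow the node register to be measured or reset mid-circuit, or the circuit to be adapted between shots. Theorem 2 allows both within its memory bound, and we do not know whether its exponent $7/6$ can be raised to $3/2$. We do not claim that the dependence on $S$ is optimal in either theorem. The lower bounds are asymptotic and use dense graphs, so they do not constrain performance on small molecules.

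## III. Methods

### M1: Relation to the architecture of Raj et al.

Identify a $j$-subset with the uniform superposition of its orderings. The controlled loader of [2] is then a loader. Its Johnson mixing $e^{\mathrm i\alpha A_J}$ and its embedding evolution are mixers, once extended by the identity on the orthogonal complement. Its final joint mixing, with a graph-independent gate order, is part of the measurement.

Two components of [2] fall outside Definition 1. The encoder that acts on exact amplitudes is not a quantum operation. The ordered Givens adjacency layer reads all $\binom N2$ adjacency entries, so one such layer, implemented gate by gate, already uses more queries than Grover search.

In Theorem 3, Johnson mixing transfers by setting $\alpha=\alpha_0/N$. Up to a global phase, $W_i=e^{-\mathrm i\alpha_0 i(N+1-i)/N}$. Replacing $N$ by $n$ in this formula changes the mixer by at most $|\alpha_0|j^2/n$.

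### M2: Earlier results and techniques

Besides (1), we use the $\Omega(N)$ triangle bound that follows from unstructured search [17]. We also use standard facts on graph cores [18] and the Johnson scheme [19], stated where they are needed.

The hybrid argument is from [17]. Cutting a computation into blocks is the usual route to time–space trade-offs [20]. Removing a small quantum memory through high moments adapts the treatment of quantum advice by Chung, Guo, Liu and Qian, and by Liu [21]. Our degree operator and database follow Zhandry's compressed oracle [22], and conjugation by an exponential weight goes back to Combes and Thomas [23]. Ruzsa–Szemerédi graphs were used for quantum triangle listing in [10]. A reduction from triangles to connected non-bipartite motifs in the query model appears in [24].

---

# Supplementary Information

## Supplementary Note 1: The progress made by one block

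This note gives the steps shared by Theorems 1 and 2. Constants in $O(\cdot)$ are absolute, and $N$ is large.

**Notation.** The uniform measure on $\Omega$ is a product over triangles. For a finite-dimensional Hilbert space $\mathcal K$, the space $L^2(\Omega;\mathcal K)$ has norm $\|\phi\|^2=\mathbb E_x\|\phi(x)\|^2$. Operators that depend on $x$ act on it pointwise.

Let $\mathbb E_\tau$ average over $x_\tau$. Define the commuting projectors $\nu_\tau=1-\mathbb E_\tau$ and the *degree* $\mathcal D=\sum_\tau\nu_\tau$. Write $x^{\tau\leftarrow y}$ for $x$ with $x_\tau$ replaced by $y$. For a uniformly random odd $y$,
$$\sum_\tau\mathbb E_{x,y}\|\phi(x^{\tau\leftarrow y})-\phi(x)\|^2=2\|\mathcal D^{1/2}\phi\|^2.\tag{S1}$$

A *block* is a product of unitaries $U_t(x)=M_tV_t(x)\cdots M_1V_1(x)$ on $\mathcal K$, for $0\le t\le\ell$, where the $M_t$ do not depend on $x$. With $U=U_\ell$, its *sensitivity* is
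$$\Gamma(x)=\sum_{\tau\in\mathcal T}\big(U(x^\tau)-U(x)\big)^\dagger\big(U(x^\tau)-U(x)\big).$$

Suppose that $\mathcal K$ carries commuting orthogonal projectors $\Pi_a$, $a\in[m]$. For a triangle $\tau=\{a,b,c\}$ put $P_\tau=\Pi_a\Pi_b\Pi_c$, and let $\Delta=\sum_\tau P_\tau$.

**Supplementary Lemma 1 (Planting versus resampling).** *Assume that:*

- *every $V_t(x)$ commutes with every $\Pi_a$;*
- *for each edge $ab$ of $H$, the operator $V_t(x)(1-\Pi_a\Pi_b)$ does not depend on $x_{ab}$;*
- *$\|[\Pi_a,M_t]\|\le\eta$ for all $a,t$, and $\ell\eta\le1/48$.*

*Then every $\phi\in L^2(\Omega;\mathcal K)$ satisfies*
$$\langle\phi,\Gamma\phi\rangle^{1/2}\le90\max_{0\le t\le\ell}\|\mathcal D^{1/2}U_t\phi\|+4\|\Delta^{1/2}\phi\|+4\ell\beta,\tag{S2}$$
*where $\beta^2=\max_{1\le t\le\ell}\sum_\tau\|P_\tau M_t(1-P_\tau)V_tU_{t-1}\phi\|^2$.*

*Proof.* Fix $x\in\Omega$ and $\tau$, and let $z$ be the even string with $x^\tau=x^{\tau\leftarrow z}$. Put $\psi_t=U_t(x)\phi(x)$, $\psi_t^y=U_t(x^{\tau\leftarrow y})\phi(x)$ and $V_t^y=V_t(x^{\tau\leftarrow y})$. Define
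$$d_t=\|\psi_t^z-\psi_t\|,\qquad r_t=\max_{y\text{ odd}}\|\psi_t^y-\psi_t\|,\qquad b_t=\|P_\tau M_t(1-P_\tau)V_t(x)\psi_{t-1}\|.$$
For $I\subseteq\tau$ let $P_I=\prod_{a\in I}\Pi_a\prod_{a\in\tau\setminus I}(1-\Pi_a)$. These eight projectors sum to $1$. The Leibniz rule gives $\|P_IM_t(1-P_I)\|\le\|[P_I,M_t]\|\le3\eta$.

*Incomplete sectors.* Let $I\ne\tau$. Some edge of $\tau$ is not contained in $I$. Flipping that edge in $z$ gives an odd string $y$ with $V_t^yP_I=V_t^zP_I$.

The vector $\xi=V_t^z\psi_{t-1}^z-V_t^y\psi_{t-1}^y$ satisfies $M_t\xi=\psi_t^z-\psi_t^y$, so $\|\xi\|\le d_t+r_t$. It also satisfies $\|P_I\xi\|=\|P_I(\psi_{t-1}^z-\psi_{t-1}^y)\|$. Splitting $\xi=P_I\xi+(1-P_I)\xi$ shows that layer $t$ increases $\|P_I(\psi^z-\psi^y)\|$ by at most $3\eta(d_t+r_t)$. This norm starts at zero, so
$$\|P_I(\psi_t^z-\psi_t)\|\le r_t+3\eta\sum_{s\le t}(d_s+r_s).$$

*The complete sector.* The same splitting gives $\|P_\tau\psi_t\|\le\|P_\tau\psi_{t-1}\|+b_t$. The vectors $V_t^z\psi_{t-1}^z$ and $V_t(x)\psi_{t-1}$ are at distance $d_t$, so it also gives $\|P_\tau\psi_t^z\|\le\|P_\tau\psi_{t-1}^z\|+b_t+3\eta d_t$.

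*Summation.* Adding the eight sectors, we obtain
$$d_t\le7r_t+24\eta\sum_{s=1}^t(d_s+r_s)+2\|P_\tau\phi(x)\|+2\sum_{s=1}^tb_s .$$
Apply the norm $g\mapsto(\mathbb E_x\sum_\tau g^2)^{1/2}$, and let $d$ and $r$ be the largest norms of $d_t$ and $r_t$ over $t\le\ell$. Since $24\eta\ell\le\frac12$, the triangle inequality gives
$$d\le15r+4\|\Delta^{1/2}\phi\|+4\ell\beta.$$
Finally, with $x'=x^{\tau\leftarrow y}$,
$$\psi_t^y-\psi_t=U_t(x')\big(\phi(x)-\phi(x')\big)+(U_t\phi)(x')-(U_t\phi)(x).$$
There are four odd strings, so $r_t^2\le4\,\mathbb E_y\|\psi_t^y-\psi_t\|^2$. By (S1), $r\le4\sqrt2\max_t\|\mathcal D^{1/2}U_t\phi\|$. The left side of (S2) is the norm of $d_\ell$, which completes the proof. ∎

**Supplementary Lemma 2 (Removing the memory).** *Let $\Gamma$ be a positive semidefinite operator on a space $\mathcal H$ of dimension at most $2^S$, depending on a point of a finite probability space. Let it act pointwise on $\mathcal H$-valued functions, and let $K\ge1$. Suppose that for every constant unit vector $\phi_0$, the function $\phi=\Gamma^S\phi_0$ satisfies $\|\phi\|<1$ or $\langle\phi,\Gamma\phi\rangle\le K\|\phi\|^2$. Then $\mathbb E\|\Gamma\|\le2K$.*

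*Proof.* The numbers $\mu_i=\langle\phi_0,\Gamma^i\phi_0\rangle$ are the moments of a probability measure on $[0,\infty)$, so $\mu_{2S+1}\ge\mu_{2S}^{1+1/(2S)}$. By hypothesis, $\mu_{2S}<1$ or $\mu_{2S+1}\le K\mu_{2S}$. In both cases $\mu_{2S}\le K^{2S}$. Summing over an orthonormal basis of $\mathcal H$ gives
$$(\mathbb E\|\Gamma\|)^{2S}\le\mathbb E\operatorname{Tr}\Gamma^{2S}\le2^SK^{2S}.\qquad∎$$

**Joining the blocks.** Cut a circuit into $p$ blocks, each with $\mathbb E_x\|\Gamma(x)\|\le2K$. Change its input from $x$ to $x^\tau$ one block at a time, starting with the last. Each change moves the final state by $\|(U(x^\tau)-U(x))\psi(x)\|$. Here $\psi(x)$ is the unit vector that enters the block on input $x$, and it does not depend on $\tau$. For uniform $x\in\Omega$ and $\tau\in\mathcal T$, the final states therefore satisfy
$$\delta:=\big(\mathbb E_{x,\tau}\|\Psi(x^\tau)-\Psi(x)\|^2\big)^{1/2}\le p\sqrt{2K/|\mathcal T|}.\tag{S3}$$

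**Discarded qubits.** Suppose that a block appends fresh qubits by an isometry $\iota$, and that no later block touches the qubits it discards. Then (S3) holds for the purified states with $\iota^\dagger\Gamma\iota$ in place of $\Gamma$, and this operator acts on the $S$-qubit memory. Our estimates on $\Gamma$ below do not depend on the number of added qubits. Moreover, $\iota$ intertwines the operators $\mathcal D$, $\Delta$ and $Y$ that appear in them. They therefore pass to $\iota^\dagger\Gamma\iota$, and we write the proofs for unitary circuits.

## Supplementary Note 2: Equivariant mixers are slow

Take $\mathcal K=\mathcal H$ from Definition 1. Let $\Pi_a$ project onto the tuples that meet the fibre of $a$, and set
$$\eta=6\sqrt{j/(N-4)}.$$

**Supplementary Lemma 3 (Moving specified nodes).** *For every mixer $M$ and distinct $a_1,\dots,a_r\in[m]$ with $r\le3$,*
$$\big\|[\Pi_{a_1},[\dots,[\Pi_{a_r},M]\dots]]\big\|\le\eta^r.$$

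*Proof.* Let $\pi_v$ project onto the tuples that contain the node $v$, so that $\sum_v\pi_v\le j$. Suppose that an operator $X$ commutes with all permutations of a node set $W$. Fix $v\in W$ and a unit vector $\chi$ with $\pi_v\chi=0$.

For $w\in W$, exchanging $v$ and $w$ fixes $\chi_w=(1-\pi_w)\chi$, and hence fixes $X\chi_w$. Thus $\|\pi_vX\chi_w\|=\|\pi_wX\chi_w\|$, and
$$\|\pi_vX\chi\|\le\|\pi_wX\chi\|+2\|X\|\,\|\pi_w\chi\|.$$
Averaging over $w$ and using Cauchy–Schwarz gives $\|\pi_vX(1-\pi_v)\|\le3\sqrt{j/|W|}\,\|X\|$. The same holds for $X^\dagger$. The norm of $[\pi_v,X]$ is the larger of the norms of its two off-diagonal blocks, so it obeys this bound too.

Now $1-\Pi_a=(1-\pi_{(a,0)})(1-\pi_{(a,1)})$. If $W$ contains the fibre of $a$, it follows that $\|[\Pi_a,X]\|\le6\sqrt{j/|W|}\,\|X\|$. This commutator still commutes with the permutations of $W$ minus that fibre. Starting from $X=M$, we can apply the bound three times with $|W|\ge N-4$. ∎

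A single loader can raise the degree by order $j^2$. We therefore count only those triangles on which the particles do not currently hold an edge. For $\tau=\{a,b,c\}$ let
$$Q_\tau=\Pi_a\Pi_b+\Pi_b\Pi_c+\Pi_a\Pi_c-2\Pi_a\Pi_b\Pi_c$$
be the projector onto tuples that meet at least two fibres of $\tau$. Then $\|[Q_\tau,M]\|\le12\eta$. Since the triangles are edge-disjoint, $\Delta\le\sum_\tau Q_\tau\le j^2$. On $L^2(\Omega;\mathcal H)$ define
$$Y=\Big(1+j^{-2}\sum_\tau\nu_\tau(1-Q_\tau)\Big)^{1/2}.$$
We have $Y\ge1$ and $\mathcal D\le j^2Y^2$, and $Y$ fixes constant vectors.

**Supplementary Lemma 4 (Growth of the degree).** *The operator $Y$ commutes with the loaders $V_t(G_x)$ and $V_t(G_{x^\sigma})$, for every $\sigma\in\mathcal T$. Every mixer satisfies*
$$\|[Y,M]\|\le12\eta,\qquad\|e^YMe^{-Y}\|\le1+33\eta .$$

*Proof.* A loader preserves the tuple, and on tuples with $Q_\tau=0$ it does not depend on $x_\tau$. It therefore commutes with each $\nu_\tau(1-Q_\tau)$.

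Both $M$ and $Y$ commute with every $\nu_\tau$. We may thus work in the joint eigenspace on which $\nu_\tau=1$ exactly for $\tau$ in a set $\mathcal U$. If $\mathcal U$ is empty, then $Y=1$ there. Otherwise put $\lambda=\sqrt{|\mathcal U|}/j$. On this eigenspace,
$$Y^2=1+\lambda^2-j^{-2}\sum_{\tau\in\mathcal U}Q_\tau,\qquad\text{so}\qquad\lambda\le Y\le\lambda+1 .$$
For unit vectors $\chi,\chi'$, Cauchy–Schwarz gives
$$\Big|\sum_{\tau\in\mathcal U}\langle\chi',Q_\tau M(1-Q_\tau)\chi\rangle\Big|\le12\eta\sum_{\tau\in\mathcal U}\|Q_\tau\chi'\|\le12\eta j\sqrt{|\mathcal U|}.$$
The sum of the terms $(1-Q_\tau)MQ_\tau$ obeys the same bound. Hence $\|[Y^2,M]\|\le24\eta\lambda$.

Since $Y[Y,M]+[Y,M]Y=[Y^2,M]$, we have
$$[Y,M]=\int_0^\infty e^{-sY}[Y^2,M]e^{-sY}\,ds ,$$
whose norm is at most $24\eta\lambda/(2\lambda)=12\eta$. Finally,
$$e^YMe^{-Y}-M=\int_0^1e^{sY}[Y,M]e^{-sY}ds .$$
The spectrum of $Y$ lies in an interval of length $1$, so this has norm at most $12e\eta\le33\eta$. ∎

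## Supplementary Note 3: Proof of the depth–shot trade-off (Theorem 1 of the main text)

We prove a stronger form of part (i), which bounds the average distance between the two final states:
$$\delta=O\!\left(\frac{jS\ln N}{\sqrt{|\mathcal T|}}\Big(1+L\sqrt{j/N}\Big)\right).\tag{S4}$$
If $\eta>1/48$, then $j=\Omega(N)$ and (S4) follows from $\delta\le2$. Otherwise we cut the network into blocks of at most $\ell=\lfloor1/(48\eta)\rfloor$ layers, and fix one block.

**The sensitivity is controlled by $Y$.** The hypotheses of Supplementary Lemma 1 hold by Definition 1 and Supplementary Lemma 3. We bound the three terms of (S2). By Supplementary Lemma 4,
$$\|\mathcal D^{1/2}U_t\phi\|\le j\|YU_t\phi\|\le j\big(\|Y\phi\|+12\eta\ell\|\phi\|\big)\le2j\|Y\phi\|.$$
For the second term, $\|\Delta^{1/2}\phi\|\le j\|\phi\|$.

For the third, let $I\subsetneq\tau$ and $a\in\tau\setminus I$. Then $P_\tau XP_I=P_\tau[\Pi_a,X]P_I$ for every operator $X$. Supplementary Lemma 3 therefore gives $\|P_\tau MP_I\|\le\eta^{3-|I|}$, so
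$$\|P_\tau M(1-P_\tau)\chi\|^2\le7\sum_{I\subsetneq\tau}\eta^{6-2|I|}\|P_I\chi\|^2 .$$
For a fixed tuple, the numbers of triangles with exactly two, one and zero occupied fibres are at most $j^2$, $jN$ and $N^2$. Since $\eta^2N=O(j)$,
$$\beta^2\le7\big(\eta^2j^2+\eta^4jN+\eta^6N^2\big)\|\phi\|^2=O(\eta^2j^2)\|\phi\|^2 .$$
Thus $\ell\beta=O(j)\|\phi\|$, and (S2) becomes
$$\langle\phi,\Gamma\phi\rangle=O(j^2)\,\|Y\phi\|^2\qquad\text{for all }\phi .\tag{S5}$$

**Powers of the sensitivity keep $Y$ small.** When expanded, $\Gamma$ is a signed sum of $4|\mathcal T|$ products. Each consists of at most $2\ell$ mixers and of loaders that commute with $Y$. By Supplementary Lemma 4 and $|\mathcal T|\le N^2/24$,
$$\|e^Y\Gamma e^{-Y}\|\le4|\mathcal T|(1+33\eta)^{2\ell}\le16|\mathcal T|\le N^2 .$$
Let $\phi=\Gamma^S\phi_0$ for a constant unit vector $\phi_0$, and suppose that $\|\phi\|\ge1$. Then $\|e^Y\phi\|\le eN^{2S}\|\phi\|$. The function $s\mapsto e^{2\sqrt s}$ is convex on $[1,\infty)$. Jensen's inequality for the spectral measure of $Y^2$ in the state $\phi/\|\phi\|$ gives
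$$\|Y\phi\|\le(1+2S\ln N)\|\phi\|.$$
By (S5), Supplementary Lemma 2 applies with $K=O(j^2S^2\ln^2N)$. There are $O(1+L\sqrt{j/N})$ blocks, so (S3) gives (S4).

**Shots.** For unit vectors $\Psi,\Psi'$, the squared trace distance between their $R$-th tensor powers is
$$1-|\langle\Psi,\Psi'\rangle|^{2R}\le R\|\Psi-\Psi'\|^2 .$$
Detection requires trace distance at least $1/3$ for each pair $G_x,G_{x^\tau}$. Hence $R\delta^2\ge1/9$. Together with (S4) and (1), this proves (i).

**Matching networks.** Put three particles in the uniform state, and put an embedding counter in the uniform superposition of $t=0,\dots,L-1$. A sign flip on the tuples that form a triangle is a loader, and the reflection about the uniform state is a mixer. Controlled on the counter, apply $t$ Grover iterations. A last loader writes whether the tuple is a triangle into a flag qubit.

On a triangle-free graph the flag is never set. Otherwise the triangles form a fraction $\sin^2\vartheta\ge N^{-3}$ of the tuples, where $0<\vartheta\le\pi/2$. As in [4], the flag is set with probability
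$$\frac1L\sum_{t<L}\sin^2\big((2t+1)\vartheta\big)=\Omega\big(\min\{1,L^2\vartheta^2\}\big)=\Omega(L^2/N^3).$$
So $O(N^3/L^2)$ shots suffice.

Alternatively, take two uniform particles and one loader that copies their adjacency bit. After $O(N^2\log N)$ shots measured in the standard basis, every pair has been seen with high probability. This proves (ii). ∎

## Supplementary Note 4: Non-bipartite motifs (Corollary 1 of the main text)

Every finite graph $F$ has a *core*: a subgraph $F_0$ that admits a homomorphism $F\to F_0$, and all of whose endomorphisms are automorphisms [18]. Since $F$ is not bipartite, $F_0$ contains a cycle. Fix such a cycle and mark three of its edges.

Let $\Sigma=V(F_0)\times V(F)$. Given $G$, define $G'$ on $V(G)\times\Sigma$. Join $(v,k,i)$ to $(v',k',i')$ when $kk'\in E(F_0)$ and both of the following hold:

- if $kk'$ is marked, then $vv'\in E(G)$;
- if $kk'$ is an unmarked edge of the cycle, then $v=v'$.

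Suppose that $G$ has a triangle. Assign its three nodes to the three arcs between the marked edges, and assign arbitrary nodes to the other vertices of $F_0$. This exhibits in $G'$ the $|V(F)|$-fold blow-up of $F_0$, which contains $F$.

Conversely, a copy of $F$ in $G'$ gives a homomorphism $F_0\to G'$. Its composition with the projection onto $F_0$ is an automorphism. After precomposing with the inverse automorphism, we may take it to be the identity. Following the cycle then gives a closed walk of length three in $G$, which is a triangle.

Finally, a network for $G'$ is a network for $G$ with embedding register $(\mathbb C^\Sigma)^{\otimes j}\otimes\mathcal E$ and the same $j$, $S$ and $L$. Theorem 1 applies, with the number of nodes divided by $|\Sigma|$. ∎

## Supplementary Note 5: Proof of the bound without symmetry (Theorem 2 of the main text)

We hide the base graph behind a random map. The database that records the algorithm's knowledge of this map then plays the role of the particles.

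**Inputs.** Let $h:[m]\to[m]$ be uniformly random. In $G_{h,x}$, join $(u,s)$ to $(v,s')$ when $(h(u),s)$ and $(h(v),s')$ are adjacent in $G_x$. For $x\in\Omega$ this graph is triangle-free.

The graph $G_{h,x^\tau}$ has a triangle whenever $\tau$ lies in the image of $h$. The probability of this tends to $(1-1/e)^3$. A correct algorithm therefore has $\delta=\Omega(1)$ in (S3), where all expectations now include $h$.

We may assume that $S\le m$. Cut the algorithm into blocks of at most $q$ queries, where
$$q=\lfloor(m/S)^{1/3}\rfloor,\qquad k=12qS,\qquad\text{so that}\qquad q^2k\le12m .$$
We verify the hypothesis of Supplementary Lemma 2 for the sensitivity $\Gamma(h,x)$ of one block.

**The database.** A function of $h$ is a vector in $(\mathbb C^m)^{\otimes m}$, with one *cell* for each $u\in[m]$. Add a basis vector $|\bot\rangle$ to each cell. Let a query to $(u,s),(v,s')$ act as the identity if cell $u$ or cell $v$ holds $\bot$. The original space is invariant under the extended operations.

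Let $|+\rangle$ be the uniform unit vector of $\mathbb C^m$, and put $w=|\bot\rangle-|+\rangle$. The reflection $C_u=1-ww^\dagger$ on cell $u$ exchanges $|\bot\rangle$ and $|+\rangle$. We conjugate all operators by $\bigotimes_uC_u$, which preserves inner products. Functions that are constant in $h$ become the database in which every cell holds $\bot$.

A query becomes the extended query with $C_uC_v$ applied before and after it, controlled on the queried pair. A block is thus a sequence of $\ell\le5q$ layers. Each $V_t(x)$ is the extended query or the identity. Each $M_t$ is one controlled $C_u$ or a unitary on the algorithm's own registers.

A reflection adds at most one non-blank cell, and a query raises the degree $\mathcal D$ by at most one. Let $\phi=\Gamma^S\phi_0$ for a constant unit vector $\phi_0$. Every vector that occurs in computing $\phi$ or $U_t\phi$ then has degree at most $k$ and at most $k$ non-blank cells.

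**Bounding the sensitivity.** Let $\Pi_a$ project onto the databases in which some cell holds $a$. The extended query commutes with each $\Pi_a$, and depends on $x_{ab}$ only where $\Pi_a\Pi_b=1$.

To analyse $C_u$, fix the queried pair and the contents of the other cells. Let $A\subseteq[m]$ be the set of values in those cells. On cell $u$, the projector $\Pi_a$ is either $1$ or $|a\rangle\langle a|$. Hence
$$\|[\Pi_a,C_u]\|\le\|w\|\,|\langle a|w\rangle|=\sqrt{2/m}.$$
Since $q\le m^{1/3}$, Supplementary Lemma 1 applies with $\eta=\sqrt{2/m}$.

On cell $u$, the projector $P_\tau$ is $0$ or $1$ unless exactly two vertices of $\tau$ lie in $A$. There are at most $k^2/2$ such triangles, and for each of them $\|P_\tau C_u(1-P_\tau)\|^2\le2/m$. Thus $\beta^2\le k^2\|\phi\|^2/m$. Using $q^2k\le12m$, we obtain from (S2)
$$\langle\phi,\Gamma\phi\rangle=O\big(k\|\phi\|^2+\langle\phi,\Delta\phi\rangle\big).\tag{S6}$$

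**Few triangles in the database.** On cell $u$, the operator $\Delta$ is a constant plus a diagonal operator $g$. For $c\in[m]\setminus A$, the entry $g(c)$ counts the triangles formed by $c$ and two vertices of $A$. All other entries vanish. Edge-disjointness gives $0\le g(c)\le k/2$ and $\sum_cg(c)\le k^2/2$. Therefore
$$\|e^{\pm g/k}w-w\|^2\le\frac1m\sum_c\Big(\frac{2g(c)}k\Big)^2\le\frac km .$$
Each reflection thus multiplies the weighted norm $\|e^{\Delta/k}\,\cdot\,\|$ by at most $1+O(\sqrt{k/m})$. All other operations commute with $\Delta$.

Each of the $4|\mathcal T|$ terms of $\Gamma$ contains at most $8q$ reflections, and $q\sqrt{k/m}=O(1)$. It follows that $\|e^{\Delta/k}\phi\|\le m^{3S}$ for large $m$. If $\|\phi\|\ge1$, Jensen's inequality gives
$$\langle\phi,\Delta\phi\rangle\le3kS\ln m\,\|\phi\|^2 .$$

**Conclusion.** By (S6), Supplementary Lemma 2 applies with $K=O(qS^2\ln m)$. Then (S3) and $\delta=\Omega(1)$ give $\lceil T/q\rceil=\Omega(\sqrt{|\mathcal T|/K})$. Since $T=\Omega(N)$, we have $T\ge q$, and so
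$$T=\Omega\!\left(\frac{\sqrt{q\,|\mathcal T|}}{S\sqrt{\ln m}}\right)\ge(N/S)^{7/6}e^{-O(\sqrt{\ln N})}.\qquad∎$$

## Supplementary Note 6: Proof of transfer (Theorem 3 of the main text)

We regard node states as functions on $j$-subsets under the uniform probability measure. We use the following facts for $N\ge2j$ [19].

- The ranges of $E_0,\dots,E_j$ are pairwise inequivalent irreducible representations of the symmetric group.
- The range of $E_0+\dots+E_i$ is spanned by the indicators $B\mapsto\mathbf 1[I\subseteq B]$ with $|I|\le i$.
- The Johnson graph has eigenvalue $j(N-j)-i(N+1-i)$ on the range of $E_i$.

For a unit vector $g$ in the range of $E_i$, and a uniformly random pair $B,B'$ of adjacent subsets, the last fact gives
$$\tfrac12\mathbb E|g(B)-g(B')|^2=\theta_i^N:=\frac{i(N+1-i)}{j(N-j)}\ge\frac ij .\tag{S7}$$

**Restriction almost preserves each eigenspace.** Let $Jg=(g|_Z)_Z$ be the family of restrictions of $g$ to the $j$-subsets of each $n$-set $Z$, with the squared norm averaged over $Z$. Then $J$ is an equivariant isometry. A prime denotes the size-$n$ version of an operator, applied for each $Z$ separately.

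Let $g$ be as above. By the second fact, $E'_{i'}Jg=0$ for $i'>i$. Put $\epsilon=\|(1-E_i')Jg\|^2$, which vanishes if $i=0$.

A random adjacent pair inside a random $Z$ is a uniformly random adjacent pair. Computing (S7) inside $Z$, where $\theta_i^n$ increases with $i\le j$, gives
$$\frac ij\le(1-\epsilon)\theta_i^n+\epsilon\,\theta_{i-1}^n\qquad(i\ge1).$$
Since $n\ge4j$,
$$\epsilon\le\frac{\theta_i^n-i/j}{\theta_i^n-\theta_{i-1}^n}=\frac{i(j+1-i)}{n+2-2i}\le\frac{2j^2}n .$$

**One layer.** Let $M=\sum_iE_i\otimes W_i$ with all $\|W_i\|\le1$. On the range of $E_i\otimes1$,
$$M'J-JM=\sum_{i'<i}E'_{i'}J\otimes(W_{i'}-W_i),$$
which has norm at most $2\sqrt{2j^2/n}$. The images for different $i$ are orthogonal, because the map is equivariant and the representations are inequivalent. Hence
$$\|M'J-JM\|\le3j/\sqrt n .\tag{S8}$$
The loaders and the observable depend only on the induced subgraph, so $J$ intertwines them exactly.

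**Outputs and gradients.** Let $U$ be the whole circuit and $P_0=|\Psi_0\rangle\langle\Psi_0|$. Then
$$P_0U^\dagger OU\,\Psi_0=f(G)\Psi_0 .$$
The projector $P_0$ has the form allowed in (S8). The left side is thus a product of contractions, of which $2L+1$ incur the error (S8) and the others incur none. Since $J\Psi_0=\Psi_0'$, telescoping gives
$$\big(\mathbb E_Z|f(G[Z])-f(G)|^2\big)^{1/2}\le3(2L+1)j/\sqrt n\le9jL/\sqrt n .$$
A derivative of $f$ is a sum of two such expressions. In each, one factor is replaced by its derivative, which is a contraction of the same form. This doubles the bound.

**Sharpness.** Take $j=1$, and use a node feature to mark a fraction of the nodes that tends to $\sin^2(\pi/(4L+2))$ as $N\to\infty$. Apply $L$ Grover iterations and let $O$ project onto the marked nodes. Then $f(G)\to1$. If $n\le L^2/2$ and $N$ is large, the sample contains no marked node with probability at least $1/2$, and in that case $f(G[Z])=0$. ∎
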